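# Distribution-free estimation and variable selection for longitudinal regression when every subject may carry outliers

Claude

*Autonomous unpublished manuscript*

**Highlights**

- We determine which patterns of noise-independent outliers allow consistent linear regression with continuous covariates, for every error law.
- For generic error laws and well-spread covariates, replacing a minority of each subject's visits leaves the sparse minimax rate unchanged.
- For such laws, smooth-threshold equations keep the oracle property in fixed dimension under non-vanishing contamination.

**Abstract**

We study regression with a fixed number of visits per subject and i.i.d. error vectors of unknown law, independent of the covariates. At unknown visits the response and covariates are replaced by arbitrary values. The outliers may depend on the design and the parameters, but not on the noise. For the linear model in fixed dimension with continuous covariates, we prove that the slopes can be estimated consistently if and only if any two permitted sets of genuine visits intersect. This holds for every error law. For linear and Poisson models with well-spread covariates, and an error law outside an exceptional linear subspace, an estimator based on the exponential squared loss attains the clean-data rate $\sqrt{s\log(ep/s)/n}$, even if a minority of every subject's visits is replaced. With fixed dimension and a fixed contamination law, its smooth-threshold version is selection consistent and asymptotically normal. The estimators are not claimed to be computationally efficient.

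*Keywords:* Contamination; Identifiability; Longitudinal data; Oracle property; Partition rank; Robust estimation

## 1. Introduction

Generalized estimating equations (Liang and Zeger, 1986) are sensitive to outlying measurements. The usual remedy is to bound the score and downweight leverage points (He et al., 2005; Wang et al., 2005; Fan et al., 2012). Lv et al. (2015) combined the exponential squared loss of Wang et al. (2013) with the smooth-threshold equations of Ueki (2009) and Li et al. (2013). They proved root-$n$ consistency and the oracle property of Fan and Li (2001). Fu et al. (2020) and Wang et al. (2026) treat higher dimensions.

The theorems of Lv et al. require an unbiased estimating function, whereas the purpose of their method is to handle a fixed fraction of corrupted measurements. A bounded score limits the resulting bias but in general does not remove it. This leaves open whether consistency and the oracle property can hold on the contaminated data themselves.

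For independent observations the known answers are mostly negative. Under Huber's $\epsilon$-contamination, an error of order $\epsilon$ is unavoidable (Chen et al., 2018; Gao, 2020). If the covariates are clean and Gaussian and the errors are normal, the optimal rate is $\sqrt{p/n}+\epsilon/\sqrt{\log(n\epsilon^2/p+e)}$ (Diakonikolas et al., 2026). For fixed $\epsilon$ this is logarithmic. The parametric rate is available when the outliers are independent of the covariates (d'Orsi et al., 2021). Work on cellwise outliers (Alqallaf et al., 2009; Hubert et al., 2026) stresses that a few bad cells can spoil most records.

We show that repeated measurements change the answer. As in Alqallaf et al. (2009), outliers are independent of the noise. Their positions and values may otherwise be coordinated across visits and subjects, and may depend on the covariates. Our contributions are as follows.

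(i) For the linear model with continuous covariates and fixed dimension, we characterize the outlier patterns that permit consistency. Nothing is assumed about the error law: it need not have moments, a density, symmetry or any dependence. In particular, a genuine majority of each subject's visits suffices, and a genuine half does not.

(ii) For generic error laws and well-spread covariates, we attain the sparse minimax rate in linear and Poisson models. Some condition on the law is necessary, since independent normal errors allow at best the rate $n^{-1/4}$.

(iii) For such laws, in fixed dimension and under a fixed contamination law, we prove the oracle property and consistency of the sandwich covariance.

Several ingredients come from elsewhere. The intersection condition is familiar from secure computation (Hirt and Maurer, 2000), and majority redundancy from secure state estimation (Fawzi et al., 2014). Multivariate structure has been used to identify mixtures (Hall and Zhou, 2003) and unknown noise (Gassiat et al., 2022). Our estimators are of minimum distance type (Donoho and Liu, 1988). Result (i) uses the canonical Ramsey theorem of Rado (1954). Result (ii) uses the partition rank of Naslund (2020), which we bound by the common-zero argument behind strength and geometric rank (Ananyan and Hochster, 2020; Kopparty et al., 2020).

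Section 2 gives the estimators and main results. Section 3 specifies the remaining choices, Section 4 gives examples, and Section 5 concludes. Conditions and proofs are in the Appendix.

## 2. Methodology

### 2.1. Model and estimating equations

Subject $i=1,\dots,n$ has visits $j\in[m]=\{1,\dots,m\}$. The clean covariates $x^\circ_{ij}\in\mathbb R^p$ are the rows of $X_i^\circ$. The errors $e_i\in\mathbb R^m$ are i.i.d. with unknown law $P$. Put
$$\zeta_{ij}=x_{ij}^{\circ T}\beta_0+e_{ij},\qquad \beta_0\in\Theta=\{\beta:\|\beta\|\le b,\ \|\beta\|_0\le s\}.$$
In the *linear model* the clean response is $y^\circ_{ij}=\zeta_{ij}$. In the *Poisson model* the $y^\circ_{ij}$ are conditionally independent Poisson variables with means $\exp(\zeta_{ij})$. When means exist, these are marginal generalized linear models with identity and log link. Visit-specific intercepts are absorbed into $P$.

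On an unobserved set $T_i\subset[m]$ of *genuine* visits, the recorded pair $(x_{ij},y_{ij})$ is the clean one. At the other visits it is arbitrary. Let $\omega_i$ consist of $X_i^\circ$, $T_i$ and the replacement values. We require only that $(\omega_1,\dots,\omega_n)$ be independent of the noise, meaning the errors and the Poisson variation. Whoever creates the outliers may know $\beta_0$, $P$, all covariates and the estimator.

Fix a family $\mathcal B$ of nonempty subsets of $[m]$, called *blocks*. It is *intersecting* if any two blocks meet. The main example is the *majority family*, consisting of all sets of size greater than $m/2$. A record is *admissible* if its genuine set contains a block. A subscript $A\subset[m]$ selects the visits in $A$.

**A universal estimator.** Regard a record as a point of the compact space $(\mathbb R^{p+1}\cup\{\infty\})^m$. Let $\rho(\mu,\nu)=\sum_l2^{-l}|\int u_l\,d(\mu-\nu)|$, where $(u_l)$ is dense in the unit ball of continuous functions on this space. Let $\mathcal M_\beta$ be the set of laws of an admissible record in the linear model with coefficient $\beta$, over all error laws and all laws of $\omega$. With $\mathbb P_n$ the empirical law of the records, let $\check\beta$ minimize $\rho(\mathbb P_n,\mathcal M_\beta)$ over $\Theta$ to within $1/n$.

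**A rate-optimal estimator.** In the linear model, fix any $\gamma>0$ and put
$$H(y,\eta)=\exp\{-(y-\eta)^2/\gamma\},\qquad k(t)=\exp(-t^2/\gamma).$$
In the Poisson model put
$$H(y,\eta)=y e^{-\eta}(1-e^{-\eta})^{y-1},\qquad k(t)=e^t\exp(-e^t),$$
with $H=0$ unless $\eta\ge0$ and $y$ is a positive integer. In both cases $0\le H\le1$, and direct calculation gives
$$E\{H(y_{ij}^\circ,\eta)\mid\zeta_{ij}\}=k(\zeta_{ij}-\eta),\qquad\eta\ge0.\tag{1}$$

For a block $A$, a number $K>0$, a unit vector $v$ with $\|v\|_0\le2s$ and a box $J\subset\mathbb R^A$, define
$$R(c)=\frac1n\sum_{i=1}^n1\{X_{iA}\beta\ge-K,\ X_{iA}v\in J\}\prod_{j\in A}H(y_{ij},x_{ij}^T\beta+c_j),\qquad c\in[K,\infty)^A.\tag{2}$$
Vector inequalities are coordinatewise. Given functions $\Phi=(\Phi_T)_{\emptyset\ne T\subset A}$, let $V(\Phi)$ be the linear space of all sums
$$\sum_{\emptyset\ne T\subset A}\Phi_T(c_T)\,h_T(c_{A\setminus T}),$$
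where the $h_T$ are arbitrary and $h_A$ is a constant.

Suppose every $T_i$ meets $A$. At $\beta=\beta_0$, the means of all the functions (2) then lie in one such space, whatever the outliers are. Its generators are
$$f_T(c_T)=E\prod_{j\in T}k(e_{1j}-c_j).$$
We therefore let $\tilde\beta$ minimize over $\Theta$, to within $1/n$,
$$Q(\beta)=\max_{A\in\mathcal B}\ \inf_\Phi\ \sup_{K,v,J}\ \inf_{F\in V(\Phi)}\ \sup_{c\in[K,\infty)^A}|R(c)-F(c)|.\tag{3}$$

**Smooth-threshold equations.** Section 3 constructs from $\tilde\beta$ an affine estimating function $U_n$. Following Ueki (2009), put $\hat\delta_l=\min\{1,\lambda/|\tilde\beta_l|^{1+\tau}\}$ and $\hat\Delta=\operatorname{diag}(\hat\delta_1,\dots,\hat\delta_p)$. The final estimator $\hat\beta$ solves
$$(I_p-\hat\Delta)U_n(\beta)+\hat\Delta\beta=0.\tag{4}$$

### 2.2. Asymptotic properties

The basic assumptions above form condition (C1) of the Appendix and hold throughout.

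**Theorem 1.** *Consider the linear model with fixed $p$ and i.i.d. clean covariates whose nonzero linear combinations at each visit have no atoms (C2). Let $P$ be any probability law on $\mathbb R^m$.*

*(a) If $\mathcal B$ is intersecting, then $\check\beta\to\beta_0$ in probability, uniformly over all contaminations that leave every record admissible.*

*(b) If $\mathcal B$ is not intersecting, then any two values of $\beta_0$ can produce the same law of the data under such contaminations. No consistent estimator exists, even if $P$ is known.*

The rate of convergence depends on the error law. A function of $c_A$ has *rank at most $r$* if it is a sum of $r$ products $F'(c_S)F''(c_{A\setminus S})$, where each $S$ is a nonempty proper subset of $A$. When $|A|=1$, only the zero function has finite rank. A function is *thin* if, for some $r$ and $K$, it is a uniform limit on $[K,\infty)^A$ of functions of rank at most $r$. An *operator* is a finite real linear combination of translates of partial derivatives, including those of order zero.

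We call $P$ **nondegenerate on $A$** if $Df_A$ is not thin for any nonzero operator $D$. Section 4 shows that this is generic, and that it holds for the usual correlated normal models.

The next result also allows some subjects to be altered arbitrarily after the noise has been seen. A subject is *lost* if it is so altered, or if its genuine set is disjoint from some block.

**Theorem 2.** *Consider the linear or Poisson model. Suppose that $P$ is nondegenerate on every block (C3), that the genuine covariates satisfy the spread condition (C4), and that at most $\pi n$ subjects are lost. Then, conditionally on the $\omega_i$, with probability at least $1-\alpha$,*
$$\|\tilde\beta-\beta_0\|\le C\left\{\sqrt{\frac{s\log(ep/s)+\log(1/\alpha)}n}+\pi\right\}.\tag{5}$$
*The constant $C$ depends only on $P,m,\gamma,b$ and the constants in (C4). It can be chosen uniformly over a weak neighbourhood of $P$.*

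**Corollary 1.** *Let the $X_i^\circ$ be i.i.d. Suppose that for every $j$ and every $2s$-sparse unit $v$, the density and second moment of $x_{ij}^{\circ T}v$ are bounded by a constant $b_1$. Fix $w>0$. There are $c,C'>0$ such that, if $n\ge C's\log(ep/s)$, the following holds with probability at least $1-e^{-cn}$. Condition (C4) is satisfied, with fixed constants, for every choice of the $T_i$ that leaves at least $wn$ records admissible.*

**Remark 1.** Under (C3) and the assumptions of Corollary 1, bound (5) holds with $\pi=0$ in each of the following situations, provided no subject is altered afterwards.

- The family $\mathcal B$ is intersecting and all records are admissible. No subject need be free of outliers.
- We have $\mathcal B=\{[m]\}$, every subject keeps one genuine visit, and a fraction $w$ keep all of them. The fraction of outlying visits may then be arbitrarily close to $1-1/m$.

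Let $\mathcal S_0$ be the support of $\beta_0$ and let $r_n$ be the right side of (5). On the event (5), the selected set $\{l:\hat\delta_l<1\}$ equals $\mathcal S_0$ whenever
$$r_n<\lambda^{1/(1+\tau)}<\min_{l\in\mathcal S_0}|\beta_{0l}|-r_n.$$

**Theorem 3.** *Consider the linear or Poisson model with $P$ nondegenerate on every block (C3). Suppose that $p$ and the law of the i.i.d. $\omega_i$ are fixed, no subject is lost, and the genuine covariates vary in every direction (C5). If $\lambda\to0$ and $n^{(1+\tau)/2}\lambda\to\infty$, then*

*(a) $\Pr(\{l:\hat\beta_l\neq0\}=\mathcal S_0)\to1$;*

*(b) $\sqrt n(\hat\beta-\beta_0)_{\mathcal S_0}\xrightarrow{d}N(0,\Sigma_{\mathcal S_0}^{-1}B_{\mathcal S_0}\Sigma_{\mathcal S_0}^{-1})$.*

*Here $\Sigma$ and $B$ are the probability limits of the matrices in (7), and the subscript selects a principal submatrix.*

The limit in (b) is the one obtained by solving $U_n=0$ in the true submodel. Wald intervals are therefore asymptotically valid for each coefficient with positive limiting variance. Theorems 2 and 3 allow discrete covariates.

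### 2.3. Limits of robustness

**Proposition 1.** *Let the $x^\circ_{ij}$ be i.i.d. $N(0,I_p)$, let $s\le p/2$, and let $P=N(0,\Omega)$ be known and nonsingular. There is $c>0$ such that every estimator satisfies the following bounds with probability at least $c$, for some $\beta_0\in\Theta$ and some contamination of the stated kind.*

*(a) In either model, if $\pi n$ subjects may be altered after the noise is seen, the error is at least $c\min\{1,\sqrt{s\log(ep/s)/n}+\pi\}$.*

*(b) In the linear model, if $\Omega$ is diagonal and one response per subject may be replaced, the error is at least $cn^{-1/4}$. The same holds for every $\Omega$ if one response per subject may instead be shifted by a covariate-dependent amount.*

Thus (5) has the minimax order. Part (b) shows that the root-$n$ rate needs some restriction on $P$. It also shows that the rate does not extend to arbitrary outliers that depend on the noise.

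## 3. Issues in implementation

### 3.1. Nuisance parameters

The error law need not be identifiable under contamination, so we do not estimate it. In fixed dimension we use finitely many of the restrictions behind (3).

A *configuration* consists of finitely many bounded rational boxes $E\subset\mathbb R^{A\times p}$ for each block $A$, and a finite set $\mathcal C\subset\mathbb Q$. We require $x^T\beta+c\ge1$ whenever $x$ is a row of a matrix in one of the boxes, $\|\beta\|\le b+1$ and $c\in\mathcal C$. Fix an enumeration of the configurations.

For a given configuration, let $g_i(\beta)$ be the vector with entries
$$1\{X_{iA}\in E\}\prod_{j\in A}H(y_{ij},x_{ij}^T\beta+c_j),$$
indexed by $A$, $E$ and $c\in\mathcal C^A$. Write $\bar g$ for its average. Let $\mathcal X$ be the set of vectors for which, for each $A$, the arrays belonging to the boxes $E$ lie in a common space $V(\Phi)$ on $\mathcal C^A$.

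The set $\mathcal X$ is the image of a polynomial map, so it is semialgebraic. It therefore has a finite partition into smooth submanifolds, called strata, such that a stratum meeting the closure of another has smaller dimension (Bochnak et al., 1998, Section 9.1). Fix one such partition.

### 3.2. Algorithm

*Step 1.* For each configuration, choose a stratum of smallest dimension among those within $n^{-1/4}$ of $\bar g(\tilde\beta)$. Skip the configuration if there is none.

*Step 2.* Let $\hat x$ be a point of this stratum nearest to $\bar g(\tilde\beta)$, to within $1/n$. Let $\hat\Pi$ be the orthogonal projection onto the normal space at $\hat x$, and put $\hat\Gamma=\partial\bar g(\tilde\beta)/\partial\beta^T$.

*Step 3.* Among the first $n$ configurations, take the first for which $\|\hat\Pi\hat\Gamma v\|>n^{-1/4}$ for every unit $v$. If there is none, return $\tilde\beta$.

*Step 4.* Solve the linear system (4) with
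$$U_n(\beta)=n\hat\Gamma^T\hat\Pi\{\bar g(\tilde\beta)+\hat\Gamma(\beta-\tilde\beta)-\hat x\}.\tag{6}$$

With $\hat W$ the sample covariance matrix of the $g_i(\tilde\beta)$, the sandwich matrices are
$$\hat\Sigma=\hat\Gamma^T\hat\Pi\hat\Gamma,\qquad\hat B=\hat\Gamma^T\hat\Pi\hat W\hat\Pi\hat\Gamma.\tag{7}$$

### 3.3. Regularization parameters

Any fixed $\gamma>0$ may be used, and $\tau=1$, $\lambda=n^{-1/2}$ satisfies Theorem 3. The procedure needs $\mathcal B$ and the bounds $b$ and $s$. It does not use $P$, $\pi$ or the constants in (C4).

## 4. Examples

**Proposition 2.** *Fix a block $A$.*

*(a) Let $e=G+u$, where $G\sim N(\mu,\Omega)$ may be singular and the $u_j$ have arbitrary laws. Suppose the $u_j$ are independent of each other and of $G$. If the graph on $A$ with edges $\{j,l\}$ for $\Omega_{jl}\ne0$ is connected, then $P$ is nondegenerate on $A$.*

*(b) The laws that are degenerate on $A$ lie in a linear subspace of signed measures containing no nondegenerate law. Hence, if $P^*$ is nondegenerate and $P$ is arbitrary, $(1-t)P+tP^*$ is degenerate for at most one $t\in[0,1]$.*

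**Example 1.** Exchangeable and AR(1) normal errors with nonzero correlation are nondegenerate on every block. So is a nonconstant normal random intercept plus independent Cauchy or skewed noise. The Poisson-lognormal models with these errors are covered as well.

**Example 2.** Adding a constant to independently chosen responses, much as in the linear simulations of Lv et al. (2015), only changes the laws of the $u_j$ in (a). Covariate-dependent replacements may be imposed on top of this.

**Example 3.** By (b), the laws that are nondegenerate on all blocks are weakly dense. The uniformity in Theorem 2 then shows that (5) holds on a weakly open and dense set of error laws.

## 5. Concluding remarks

For noise-independent outliers in the linear model with continuous covariates, consistency depends only on whether the permitted genuine sets intersect. For generic error laws, such outliers also leave the rate and the oracle property intact.

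Several limits remain. The estimators involve global searches, the constants are not explicit, and we report no simulations. We do not claim asymptotic efficiency, and Theorem 3, like other oracle results, is pointwise. The number of visits is fixed, and binary responses are not covered. The exact rates for degenerate laws are open, as is a Poisson version of Theorem 1(a).

## Appendix

We use the following conditions.

**(C1)** The number $m$ is fixed and $\beta_0\in\Theta$, with $b>0$ and $s\ge1$. The $e_i$ are i.i.d., and $(\omega_1,\dots,\omega_n)$ is independent of the noise.

**(C2)** The dimension $p$ is fixed and the $X_i^\circ$ are i.i.d. For every $j$ and $v\ne0$, the law of $x_{ij}^{\circ T}v$ has no atoms.

**(C3)** $P$ is nondegenerate on every block.

**(C4)** There are $K,\kappa>0$ such that, for every $\beta\in\Theta$ and every $2s$-sparse unit $v$, there are a block $A$ and two sets $I,I'$ of at least $\kappa n$ subjects each, satisfying:

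- $T_i\supset A$, $\|X^\circ_{iA}\beta\|_\infty\le K$ and $\|X^\circ_{iA}v\|_\infty\le K$ for all $i\in I\cup I'$;
- $\|X^\circ_{iA}v-X^\circ_{i'A}v\|_\infty\ge\kappa$ for all $i\in I$ and $i'\in I'$.

**(C5)** The dimension $p$ is fixed, the $\omega_i$ are i.i.d. with a fixed law, and almost surely no subject is lost. For each $v\ne0$ there is a block $A$ such that $\Pr(T_i\supset A)>0$ and $X^\circ_{iA}v$ is not almost surely constant given $T_i\supset A$.

Probabilities are outer probabilities where necessary.

We use the following theorem of Rado (1954). For all $q$ and $N_0$ there is $N$ with this property. For every function $\nu$ on $[N]^q$, there are a sub-box $I_1\times\dots\times I_q$ with all $|I_j|=N_0$ and a set $S\subset[q]$ such that, on the sub-box, $\nu(l)=\nu(l')$ if and only if $l_S=l'_S$.

**Lemma 1.** *Let $T_1,\dots,T_r,T'_1,\dots,T'_r$ be subsets of a finite set $W$, with $T_a\cap T'_{a'}\neq\emptyset$ for all $a,a'$. There is $N=N(|W|,r)$ with the following property. Let $\mathbb K\subset\mathbb C$ be a field, and let $\varphi_a,\varphi_a'$ be $\mathbb K$-valued arrays. Let $V$ be the space of complex arrays on $[N]^W$ of the form*
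$$\sum_a\varphi_a(l_{T_a})h_a(l_{W\setminus T_a}),$$
*and define $V'$ likewise from $T_a'$ and $\varphi'_a$. If the $z_j$, $j\in W$, are algebraically independent over $\mathbb K$, then no $F\in V$ without zero entries satisfies $(z^{-l}F(l))_l\in V'$.*

**Proof.** The two membership conditions are linear equations over the infinite field $\mathbb K(z)$. If they have a solution without zero entries, they have one with entries in $\mathbb K(z)$. Take such an $F$.

Let $\nu(l)$ be the degree of $F(l)$, that is, the total degree of its numerator minus that of its denominator. The degree of $z^{-l}F(l)$ is $\nu'(l)=\nu(l)-\sum_jl_j$. Two applications of Rado's theorem give a sub-box of side $r+1$ and sets $S,S'$. On this sub-box, $\nu$ is an injective function of $l_S$ and $\nu'$ is an injective function of $l_{S'}$.

Suppose that $S$ meets every $T_a$, and fix the coordinates outside $S$. The restrictions of the members of $V$ then form a space spanned by at most $r(r+1)^{|S|-1}<(r+1)^{|S|}$ arrays with entries in $\mathbb K$. So the restricted entries of $F$ satisfy a nontrivial $\mathbb K$-linear relation. This is impossible, because their degrees are distinct.

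Thus some $T_a$ is disjoint from $S$. Likewise, some $T'_{a'}$ is disjoint from $S'$. For $j\in T_a\cap T'_{a'}$, neither $\nu$ nor $\nu'$ depends on $l_j$, although their difference does. This is a contradiction. □

**Lemma 2.** *Let $\mu$ be a law on $\mathbb R^W$ whose coordinate marginals have no atoms. For Lebesgue-almost every $\theta\in\mathbb R^W$ and every countable field $\mathbb K\subset\mathbb C$, the numbers $\exp(\mathrm i\theta_jd_j)$, $j\in W$, are algebraically independent over $\mathbb K$ for $\mu$-almost every $d$.*

**Proof.** Take distinct multi-indices $\alpha^1,\dots,\alpha^L$ and independent $d^1,\dots,d^L\sim\mu$. The determinant of the matrix $(\exp\{\mathrm i\sum_j\alpha^a_j\theta_jd^l_j\})_{a,l}$ is a signed sum of exponentials in $\theta$. Their frequency vectors are $(\sum_l\alpha_j^{\sigma(l)}d_j^l)_{j\in W}$, indexed by the permutations $\sigma$.

These vectors are almost surely distinct, because a nontrivial linear combination of independent atomless variables is atomless. The determinant is then a nonzero analytic function of $\theta$. By Fubini's theorem, for almost every $\theta$ it is almost surely nonzero, for all of the countably many choices of multi-indices.

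Fix such a $\theta$. If a nonzero polynomial in the $\exp(\mathrm i\theta_jd_j)$ vanished on a set of positive $\mu$-measure, the corresponding determinant would vanish with positive probability. So each such zero set is null, and there are only countably many polynomials over $\mathbb K$. □

**Proof of Theorem 1.** (a) *Reduction to identifiability.* Let $\mu_n=E(\mathbb P_n\mid\omega_1,\dots,\omega_n)$. Then $\mu_n\in\mathcal M_{\beta_0}$ and $E\rho(\mathbb P_n,\mu_n)\le n^{-1/2}$.

If the claim fails, we can select a subsequence of realizations along which:

- $\rho(\mathbb P_n,\mu_n)\to0$;
- the empirical law of the $X_i^\circ$ converges to their population law;
- $\check\beta\to\beta'\neq\beta_0$.

By the definition of $\check\beta$, there are $\nu_n\in\mathcal M_{\check\beta}$ with $\rho(\mu_n,\nu_n)\to0$.

Give each covariate row, error coordinate and replacement pair its one-point compactification. The map $(\beta,x,e)\mapsto(x,x^T\beta+e)$ extends continuously, with value $\infty$ when $x$ or $e$ is infinite. Pass to a further subsequence on which all design and error laws converge weakly. Independence is preserved in the limit.

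We obtain one law of a record with two admissible representations. The first has coefficient $\beta_0$, error law $P$, the true law of the clean covariates and genuine set $T$. The second has coefficient $\beta'$, genuine set $T'$, and errors $e'$ independent of its design $\omega'$. Infinite errors and covariates are allowed in the second.

*Transforms.* Put $d_j=x_j^T(\beta'-\beta_0)$. Call visit $j$ *regular* if it is finite and $d_j$ is not one of the countably many atoms of its law. By (C2), every visit in $T$ is regular almost surely. Choose $W$ such that the event $\mathcal E$ that the regular set equals $W$ has positive probability. Given $\mathcal E$, the vector $d_W$ has atomless marginals. Define
$$F_X(t)=E[\exp\{\mathrm it^T(y_W-X_W\beta_0)\}\mid\mathcal E,X_W=X].$$

In the first representation, $\mathcal E$ and $X_W$ are determined by $\omega$. Hence the integral of $F_X(t)$ over any Borel set of values $X$ has the form
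$$\sum_{T\subset W}\varphi_T(t_T)h_T(t_{W\setminus T}).$$
Here $T$ runs over sets containing a block, and $\varphi_T$ is the characteristic function of $e_T$.

In the second representation, condition on $\omega'$. The event $\mathcal E$ is then empty or has the form
$$\mathcal E_{T',Z}=\{e'_j\ne\infty\text{ for }j\in T'\cap W,\ \ e'_j=\infty\text{ for }j\in Z\},\qquad Z\subset T'\setminus W.$$
Hence the integral of $\exp(-\mathrm it^Td_W)F_X(t)$ over any Borel set has the form
$$\sum_{T',Z}\varphi'_{T',Z}(t_{T'\cap W})\,h'_{T',Z}(t_{W\setminus T'}),\qquad\varphi'_{T',Z}(t)=E[1_{\mathcal E_{T',Z}}\exp(\mathrm it^Te'_{T'\cap W})].$$
Each sum has at most $3^m$ terms. Since $\mathcal B$ is intersecting and $T\subset W$, every $T$ meets every $T'\cap W$.

*Contradiction.* Take $N$ from Lemma 1 with $r=3^m$. Choose a sequence $\theta\to0$ of vectors satisfying Lemma 2 for the law of $d_W$ given $\mathcal E$. For each $\theta$, restrict to the grid $t=(\theta_jl_j)$, $l\in[N]^W$. Let $\mathbb K$ be the countable field generated by the values of the $\varphi$ and $\varphi'$ on this grid, and put $z_j=\exp(\mathrm i\theta_jd_j)$.

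The spaces $V,V'$ of Lemma 1 are finite-dimensional and contain all the integrals above. So, for almost every $X$, we have $F_X\in V$ and $z^{-l}F_X\in V'$, and the $z_j$ are algebraically independent over $\mathbb K$. By Lemma 1, $F_X$ has a zero on every one of these shrinking grids. This is impossible, since $F_X$ is continuous and $F_X(0)=1$.

(b) Let $A,A'$ be disjoint blocks and $\beta\ne\beta'$. Keep the clean covariates on $A\cup A'$. Generate the responses on $A$ under $\beta$ and, independently given the covariates, those on $A'$ under $\beta'$. Set all other entries to zero. This record is admissible under $\beta$ with genuine set $A$, and under $\beta'$ with genuine set $A'$. □

**Lemma 3.** *Let $P$ be nondegenerate on $A$, and fix $r,K,L$. There are a finite set $\mathcal C\subset\mathbb Q\cap[K+1,\infty)$ and $c_0>0$ such that*
$$\max_{c\in\mathcal C^A}|af_A(c-d)+a'f_A(c-d')-F(c)|\ge c_0(|a|+|a'|)\|d-d'\|_\infty$$
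*for all real $a,a'$, all $d,d'\in[-L,L]^A$ and all $F$ of rank at most $r$. The same $\mathcal C$ and $c_0$ work on a weak neighbourhood of $P$.*

**Proof.** Write $f=f_A$ and consider the functions
$$a f(\cdot-d)+a'\,\frac{f(\cdot-d-tu)-f(\cdot-d)}t,$$
where $|a|+|a'|=1$, $d\in[-L,L]^A$, $\|u\|_\infty=1$ and $0\le t\le2L$. At $t=0$ the quotient means the derivative.

These functions form a compact subset of $C_0(\mathbb R^A)$, and each is $Df$ for a nonzero operator $D$. Their uniform distances on $[K+1,\infty)^A$ from the functions of rank at most $r$ are therefore bounded below by a positive constant.

The family is equicontinuous and vanishes uniformly at infinity. An array of rank at most $r$ on a grid extends to a function of rank at most $r$, by rounding each coordinate and setting it to zero outside a box. So a positive lower bound persists on a sufficiently large and fine rational grid. It also persists near $P$, because weak convergence implies locally uniform convergence of $f$ and $\nabla f$.

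Finally, put $t=\|d-d'\|_\infty$. The function $af(\cdot-d)+a'f(\cdot-d')$ is a member of the family multiplied by $|a+a'|+|a'|t$. This factor is at least $(|a|+|a'|)t/(2L+2)$. □

Suppose that $X_A\beta\ge-K$ and $c\in[K,\infty)^A$, and let $S=T\cap A$. By (1),
$$E\Big\{\prod_{j\in A}H(y_j,x_j^T\beta+c_j)\Bigm|\omega\Big\}=f_S\big(c_S-X_S(\beta_0-\beta)\big)\prod_{j\in A\setminus S}H(y_j,x_j^T\beta+c_j).\tag{A.1}$$
Let $\Lambda$ be a measure of mass at most one on designs $\omega$ with $T\cap A\ne\emptyset$. Write $M_E(c)$ for the $\Lambda$-integral of (A.1) over $\{X_A\in E\}$.

**Lemma 4.** *Let $P$ be nondegenerate on $A$, and fix $K,\kappa>0$. There are $h,C>0$ and a finite $\mathcal C\subset\mathbb Q\cap[K+1,\infty)$ with the following property. Let $\beta_0-\beta=tv$, where $\|v\|=1$ and $0<t\le2b+1$. Suppose that:*

1. *$E_1,\dots,E_N$ are disjoint sets, on each of which $X_A\beta\ge-K$, $\|X_Av\|_\infty\le K$, and $X_Av$ varies by at most $h$ in the maximum norm;*
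2. *$I,I'\subset\{T\supset A,\ X_A\in\bigcup_lE_l\}$ each have $\Lambda$-mass at least $\kappa$, and the values of $X_Av$ on $I$ and on $I'$ are at distance at least $\kappa$ in that norm;*
3. *all $M_{E_l}$ are within $\eta$ of a common space $V(\Phi)$ on $\mathcal C^A$.*

*Then $t\le CN\eta$. The constants are uniform on a weak neighbourhood of $P$.*

**Proof.** Apply Lemma 3 with $r=2^{m+2}$ and $L=(2b+1)K$. Put $n_l=\Lambda(X_A\in E_l)$ and $w_l=\Lambda(X_A\in E_l,\,T\supset A)$. Some $l$ satisfies
$$w_l\ge\Lambda(I\cap\{X_A\in E_l\})\ge\tfrac\kappa2(n_l+1/N),$$
since otherwise summation would give $\Lambda(I)<\kappa$. Let $\xi$ be the value of $X_Av$ at a point of $I\cap\{X_A\in E_l\}$.

Replacing $X_Sv$ by $\xi_S$ changes (A.1) by at most $m\|k'\|_\infty th$. After this replacement, the designs with a given $S\ne A$ contribute a single product. Thus $M_{E_l}/w_l$ is within $2m\|k'\|_\infty th/\kappa$ of $f_A(\cdot-t\xi)$ plus a function of rank at most $2^m$. By assumption 3, it is also within $2N\eta/\kappa$ of a multiple of $\Phi_A$ plus a function of rank at most $2^m$.

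Repeat the argument for $I'$, obtaining $\xi'$ with $\|\xi-\xi'\|_\infty\ge\kappa$. Combine the two relations, with coefficients satisfying $|a|+|a'|=1$, so that $\Phi_A$ cancels. Lemma 3 gives
$$c_0t\kappa\le2m\|k'\|_\infty th/\kappa+2N\eta/\kappa.$$
With $h=c_0\kappa^2/(4m\|k'\|_\infty)$, this yields $t\le4N\eta/(c_0\kappa^2)$. □

**Proof of Theorem 2.** Condition on the $\omega_i$. Let $R^\circ$ be (2) computed before any subject is altered. Let $\nu_n$ be the supremum of $|R^\circ-ER^\circ|$ over $A,\beta,K,v,J$ and $c$.

Write $H=\int_0^11\{H>u\}\,du$. For fixed $y$ and $u$, the set $\{\eta:H(y,\eta)>u\}$ is an interval. So each summand of (2) is an average, over $u\in(0,1)^A$, of indicators defined by at most $5m$ inequalities. For fixed $u$, these inequalities are affine in $\beta,v,c,K$ and the endpoints of $J$.

For fixed supports of $\beta$ and $v$ there are at most $D=3s+3m+1$ parameters. On $L\ge D$ records, the inequalities have at most $(CmL/D)^D$ sign patterns. The number of pairs of supports is at most $(ep/s)^{3s}$. Hence, for each $u$, the indicators form a class of VC dimension at most $C_ms\log(ep/s)$.

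Symmetrization and the VC entropy bound apply to independent summands (van der Vaart and Wellner, 1996, Sections 2.3, 2.6 and 2.14). After integrating over $u$, they give $E\nu_n\le C\sqrt{s\log(ep/s)/n}$. The bounded differences inequality then gives, with probability at least $1-\alpha$,
$$\nu_n\le C\sqrt{\{s\log(ep/s)+\log(1/\alpha)\}/n}.\tag{A.2}$$

For a block $A$, let $\Lambda$ put mass $1/n$ on each $\omega_i$ with $T_i\cap A\ne\emptyset$. Each function (2) is within $\nu_n+2\pi$ of the corresponding $M_E$. At $\beta_0$, (A.1) places every $M_E$ in $V((f_T)_T)$. Thus $Q(\beta_0)\le\nu_n+2\pi$. It follows that, at $\tilde\beta$ and for each block, all the $M_E$ are within $\eta=2\nu_n+4\pi+2/n$ of a common $V(\Phi)$.

If $\tilde\beta\ne\beta_0$, apply (C4) to $\tilde\beta$ and $v=(\beta_0-\tilde\beta)/\|\beta_0-\tilde\beta\|$. Partition $[-K,K]^A$ into $N\le(2K/h+1)^m$ boxes $J_l$ of side at most $h$. Lemma 4, with $E_l=\{X_A\tilde\beta\ge-K,\ X_Av\in J_l\}$, gives $\|\tilde\beta-\beta_0\|\le CN\eta$. Together with (A.2), this proves (5). □

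**Proof of Corollary 1.** Put $\kappa_0=w/2^{m+3}$ and $\kappa_1=\kappa_0/b_1$. By Chebyshev's inequality, choose $K$ so that $\max(\|X^\circ\beta\|_\infty,\|X^\circ v\|_\infty)>K$ has probability at most $\kappa_0$ for all relevant $\beta,v$. The event that $x_j^{\circ T}v$ lies in a given interval of length $\kappa_1$ also has probability at most $\kappa_0$. By the VC bound above, with probability at least $1-e^{-cn}$, all these events have empirical frequency at most $2\kappa_0$.

Some block $A$ is contained in at least $8\kappa_0n$ of the $T_i$. At least $6\kappa_0n$ of these subjects satisfy the bound $K$. Order them by $x_{ij}^{\circ T}v$ for one $j\in A$, and let $I,I'$ be the lowest and highest $\lceil\kappa_0n\rceil$. For $C'$ large, more than $2\kappa_0n$ subjects lie between the two groups. The groups are therefore separated by more than $\kappa_1$. □

**Proof of Theorem 3.** *Initial estimator.* For each unit $v$, (C5) provides a block $A$ and two matrices in the conditional support of $X^\circ_A$ with different images under $v$. Small bounded neighbourhoods of these matrices have positive probability, and their images remain separated for all directions near $v$. By compactness of the sphere, finitely many such pairs serve all directions.

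This gives assumption 2 of Lemma 4 for the population law of $\omega$. By the law of large numbers, it also gives (C4) with probability tending to one. Hence $\tilde\beta-\beta_0=O_p(n^{-1/2})$ by Theorem 2.

*A fixed configuration.* The first two derivatives of $g_i$ are bounded on $\|\beta\|\le b+1$. In the Poisson case this follows because $H=b_1^*$, where the binomial probabilities $b_l^*=\Pr\{\operatorname{Bin}(y,e^{-\eta})=l\}$ satisfy $\partial_\eta b_l^*=(l+1)b^*_{l+1}-lb^*_l$.

Put $g(\beta)=Eg_i(\beta)$, $x_0=g(\beta_0)$ and $\Gamma=\partial g(\beta_0)/\partial\beta^T$. By (A.1), $x_0$ belongs to $\mathcal X$. Let $\mathcal X_0$ be its stratum and $\Pi$ the normal projection at $x_0$. Both $\bar g(\tilde\beta)-x_0$ and $\hat\Gamma-\Gamma$ are $O_p(n^{-1/2})$.

Every other stratum either has positive distance from $x_0$ or has larger dimension than $\mathcal X_0$. So Step 1 selects $\mathcal X_0$ with probability tending to one. Then $\hat x-x_0=O_p(n^{-1/2})$, and smoothness of $\mathcal X_0$ gives
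$$\hat\Pi-\Pi=O_p(n^{-1/2}),\qquad\hat\Pi(x_0-\hat x)=O_p(n^{-1}).\tag{A.3}$$
With probability tending to one, the configuration therefore passes Step 3 if $\Pi\Gamma$ has full column rank, and fails otherwise.

*Existence of a full-rank configuration.* For each block, take a rational cube containing the neighbourhoods chosen above. Choose $K$ to bound $\|X_A\beta\|_\infty$ on these cubes for $\|\beta\|\le b+1$. Take $h$ and $\mathcal C$ from Lemma 4, using the smallest $h$ and the union of the grids over the blocks. Cut the cubes into rational boxes on which $X_Av$ varies by at most $h$ for every unit $v$.

For this configuration, Lemma 4 gives $\operatorname{dist}(g(\beta),\mathcal X)\ge c\|\beta-\beta_0\|$ near $\beta_0$. If $\Pi\Gamma v=0$ for some $v\ne0$, then $\operatorname{dist}(g(\beta_0+tv),\mathcal X_0)=o(t)$, a contradiction. Hence, with probability tending to one, Step 3 selects the first configuration of full rank.

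*Limit law.* For that configuration, (7) converges in probability to
$$\Sigma=\Gamma^T\Pi\Gamma>0,\qquad B=\Gamma^T\Pi\operatorname{Cov}\{g_i(\beta_0)\}\Pi\Gamma.$$
Taylor expansion and (A.3) give
$$n^{-1/2}U_n(\beta_0)=\Gamma^T\Pi\sqrt n\{\bar g(\beta_0)-x_0\}+o_p(1)\xrightarrow dN(0,B).$$

The conditions on $\lambda$ imply that $\hat\delta_l\to0$ in probability for $l\in\mathcal S_0$. They also imply that $\hat\delta_l=1$ for all $l\notin\mathcal S_0$ with probability tending to one. On that event, (4) sets $\hat\beta_l=0$ outside $\mathcal S_0$. With $\hat G=\operatorname{diag}\{\hat\delta_l/(1-\hat\delta_l)\}_{l\in\mathcal S_0}=o_p(1)$, it also gives
$$\sqrt n(\hat\beta-\beta_0)_{\mathcal S_0}=-(\hat\Sigma_{\mathcal S_0}+\hat G/n)^{-1}n^{-1/2}\{U_n(\beta_0)_{\mathcal S_0}+\hat G\beta_{0,\mathcal S_0}\}.$$
Both assertions follow. □

**Proof of Proposition 1.** (a) The Kullback–Leibler divergence between clean records is at most $C\|\beta-\beta'\|^2$. In the Poisson model this follows from the linear case by data processing. The term $\sqrt{s\log(ep/s)/n}$ is then given by the standard sparse packing and Fano argument (Raskutti et al., 2011).

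For the other term, take $\beta=0$ and a 1-sparse $\beta'$ of norm $c\pi$. By Pinsker's inequality, the record laws are within $\pi/4$ in total variation if $c$ is small. Couple the samples optimally, subject by subject. By Markov's inequality, they differ in at most $\pi n$ subjects with probability at least $3/4$. On that event, alter one sample into the other. Le Cam's two-point bound now applies.

(b) Compare clean data at $\beta=0$ with data at a 1-sparse $\beta'$ of norm $\delta$. Put $d=X^\circ\beta'$. Under $\beta'$, choose a visit $j$ uniformly and subtract $md_j$ from its response.

Given $X^\circ$, the response has law $N(a,\Omega)$, mixed over a random $a$ with $Ea=0$ and $\|a\|\le(m+1)\|d\|$. If $a'$ is an independent copy, its $\chi^2$ divergence from $N(0,\Omega)$ is $E\exp(a^T\Omega^{-1}a')-1$. This is at most $C\|d\|^4$ when $\|d\|\le1$. The squared Hellinger distance per subject is therefore at most $C\delta^4$. Take $\delta=cn^{-1/4}$ and apply the two-point bound.

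If $\Omega$ is diagonal, the same law results from replacing the chosen response by an independent $N((1-m)d_j,\Omega_{jj})$ variable. □

**Proof of Proposition 2.** (a) Label $A$ as $[q]$, and suppose that $Df_A$ is thin, with constants $r$ and $K$, for some $D\ne0$.

*Singular arrays.* Call an array on $\{0,\dots,r\}^q$ *singular* if contracting its first $q-1$ indices with one common unit vector $z\in\mathbb C^{r+1}$ can give zero. The singular arrays form a closed set.

Every array of rank at most $r$ is singular. Indeed, in each of its $r$ products, the factor not involving the last index becomes a homogeneous polynomial in $z$ of positive degree. Any $r$ such polynomials have a common nonzero root in $\mathbb C^{r+1}$. On the other hand, the diagonal array $1\{l_1=\dots=l_q\}$ is not singular. We will exhibit it as a limit of singular arrays.

*Test functions.* Put $k_j(t)=Ek(t+u_j)$ and
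$$\mathcal L(g_1,\dots,g_q)=E[\{D^*(g_1\otimes\dots\otimes g_q)\}(G)],$$
where $D^*\ne0$ is the reflection of $D$. Then $Df_A(c)=\mathcal L(k_1(\cdot-c_1),\dots,k_q(\cdot-c_q))$. So the array $\mathcal L(g_{1,l_1},\dots,g_{q,l_q})$ is singular whenever each $g_{j,l}$ lies in the span of the $k_j(\cdot-c)$, $c\ge K$.

Fix $M>0$. Consider the Banach space of functions whose derivatives up to the order of $D$ are continuous and $o(e^{M|t|})$, with the weighted supremum norm. The form $\mathcal L$ is continuous on it. We claim that each of the spans above is dense in it.

A continuous functional on this space is a finite sum of derivatives of measures with an exponential moment. Suppose it annihilates $k_j(\cdot-c)$ for $c\ge K$. Since $k$ is bounded and holomorphic on a strip, the functional annihilates these translates for all real $c$. The Fourier transform of $k_j$ is nonzero near the origin, so that of the functional vanishes there. The latter is analytic, so the functional is zero. The claim follows by the Hahn–Banach theorem.

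As $M$ is arbitrary, we may take the $g_{j,l}$ to be arbitrary multiples of real exponentials. We have
$$\mathcal L(e^{w_1\cdot},\dots,e^{w_q\cdot})=\chi(w)\exp(\mu^Tw+w^T\Omega w/2),\qquad\chi(w)=\sum_d\chi_d(w)e^{d^Tw},$$
where the sum is finite and the $\chi_d$ are nonzero polynomials.

Choose $\theta$ so that the numbers $d^T\theta$ are distinct and no leading form of a $\chi_d$ vanishes at $\theta$. As $t\to\infty$, $\chi(t\theta+x)/\chi(t\theta)\to e^{d_*^Tx}$, where $d_*$ maximizes $d^T\theta$. Factors depending on a single index can be absorbed into the $g_{j,l}$. Hence, for all real $x_{j,l}$, the array $\exp(\sum_{j<j'}\Omega_{jj'}x_{j,l_j}x_{j',l_{j'}})$, multiplied by any single-index factors, is singular.

Taking $x_{j,l}=tv_jl$ shows that $\exp\{-t^2\Psi(l)/2\}$ is singular, where
$$\Psi(l)=\sum_{j<j'}\Omega_{jj'}v_jv_{j'}(l_j-l_{j'})^2.$$

*Choice of $v$.* Order the vertices so that each $j>1$ has an earlier neighbour, and let $j^-$ be its earliest neighbour. The edges $\{j,j^-\}$ form a spanning tree. Take $|v_j|=\epsilon^j$, with signs chosen so that $\Omega_{jj^-}v_jv_{j^-}>0$.

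Consider an edge $j<j'$ outside the tree. Each edge $\{a,a^-\}$ on the tree path from $j$ to $j'$ has either $a\le j$, or $a=j'$ and $a^-<j$. In both cases $a+a^-<j+j'$. For small $\epsilon$, the Cauchy–Schwarz inequality along these paths shows that $\Psi$ is at least half the sum of its tree terms. Thus $\Psi(l)>0$ unless all $l_j$ are equal. Letting $t\to\infty$ gives the diagonal array, a contradiction.

(b) Define $f_A$ for finite signed measures by the same integral. All its derivatives are bounded. Sums and translates of thin functions are thin. So are derivatives of these smooth thin functions, because a derivative is a uniform limit of difference quotients, and a difference quotient at most doubles the rank.

Operators commute, and a product of nonzero operators is nonzero because their symbols are entire functions. Therefore, if $D_1f$ and $D_2f'$ are thin, then $D_1D_2(af+a'f')$ is thin. The degenerate signed measures thus form a linear subspace. If this subspace contained two points of the segment from $P$ to $P^*$, it would contain $P^*$. □

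## References

Alqallaf, F., Van Aelst, S., Yohai, V.J., Zamar, R.H., 2009. Propagation of outliers in multivariate data. Ann. Statist. 37, 311–331.

Ananyan, T., Hochster, M., 2020. Small subalgebras of polynomial rings and Stillman's conjecture. J. Amer. Math. Soc. 33, 291–309.

Bochnak, J., Coste, M., Roy, M.-F., 1998. Real Algebraic Geometry. Springer.

Chen, M., Gao, C., Ren, Z., 2018. Robust covariance and scatter matrix estimation under Huber's contamination model. Ann. Statist. 46, 1932–1960.

Diakonikolas, I., Gao, C., Kane, D.M., Pensia, A., Xie, D., 2026. Robust regression with adaptive contamination in response: optimal rates and computational barriers. arXiv:2604.04228.

Donoho, D.L., Liu, R.C., 1988. The "automatic" robustness of minimum distance functionals. Ann. Statist. 16, 552–586.

d'Orsi, T., Novikov, G., Steurer, D., 2021. Consistent regression when oblivious outliers overwhelm. Proc. 38th International Conference on Machine Learning.

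Fan, J., Li, R., 2001. Variable selection via nonconcave penalized likelihood and its oracle properties. J. Amer. Statist. Assoc. 96, 1348–1360.

Fan, Y., Qin, G., Zhu, Z., 2012. Variable selection in robust regression models for longitudinal data. J. Multivariate Anal. 109, 156–167.

Fawzi, H., Tabuada, P., Diggavi, S., 2014. Secure estimation and control for cyber-physical systems under adversarial attacks. IEEE Trans. Automat. Control 59, 1454–1467.

Fu, L., Li, J., Wang, Y.-G., 2020. Robust approach for variable selection with high dimensional longitudinal data analysis. arXiv:2011.06241.

Gao, C., 2020. Robust regression via multivariate regression depth. Bernoulli 26, 1139–1170.

Gassiat, É., Le Corff, S., Lehéricy, L., 2022. Deconvolution with unknown noise distribution is possible for multivariate signals. Ann. Statist. 50, 303–323.

Hall, P., Zhou, X.-H., 2003. Nonparametric estimation of component distributions in a multivariate mixture. Ann. Statist. 31, 201–224.

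He, X., Fung, W.K., Zhu, Z., 2005. Robust estimation in generalized partial linear models for clustered data. J. Amer. Statist. Assoc. 100, 1176–1184.

Hirt, M., Maurer, U., 2000. Player simulation and general adversary structures in perfect multiparty computation. J. Cryptology 13, 31–60.

Hubert, M., Raymaekers, J., Rousseeuw, P.J., 2026. Cellwise outliers. arXiv:2604.14182.

Kopparty, S., Moshkovitz, G., Zuiddam, J., 2020. Geometric rank of tensors and subrank of matrix multiplication. arXiv:2002.09472.

Li, G., Lian, H., Feng, S., Zhu, L., 2013. Automatic variable selection for longitudinal generalized linear models. Comput. Statist. Data Anal. 61, 174–186.

Liang, K.Y., Zeger, S.L., 1986. Longitudinal data analysis using generalized linear models. Biometrika 73, 13–22.

Lv, J., Yang, H., Guo, C., 2015. An efficient and robust variable selection method for longitudinal generalized linear models. Comput. Statist. Data Anal. 82, 74–88.

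Naslund, E., 2020. The partition rank of a tensor and $k$-right corners in $\mathbb F_q^n$. J. Combin. Theory Ser. A 174, 105190.

Rado, R., 1954. Direct decomposition of partitions. J. London Math. Soc. 29, 71–83.

Raskutti, G., Wainwright, M.J., Yu, B., 2011. Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. IEEE Trans. Inform. Theory 57, 6976–6994.

Ueki, M., 2009. A note on automatic variable selection using smooth-threshold estimating equations. Biometrika 96, 1005–1011.

van der Vaart, A.W., Wellner, J.A., 1996. Weak Convergence and Empirical Processes. Springer.

Wang, X., Jiang, Y., Huang, M., Zhang, H., 2013. Robust variable selection with exponential squared loss. J. Amer. Statist. Assoc. 108, 632–643.

Wang, Y., Lu, Y., Zhang, T., Ran, M., 2026. Adaptive penalized doubly robust regression for longitudinal data. arXiv:2602.21711.

Wang, Y.-G., Lin, X., Zhu, M., 2005. Robust estimating functions and bias correction for longitudinal data analysis. Biometrics 61, 684–691.
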